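\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{Existence of nearly Bouligand stationary equilibria in generic multi-leader--multi-follower games by a nonlinear discrepancy theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A multi-leader--multi-follower game (MLMFG) may have no Bouligand stationary Nash equilibrium, because the followers' response has a kink wherever one of their constraints becomes active.
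Smoothing the response is known to reach such an equilibrium under a regularity hypothesis on these kinks.
We show what can be guaranteed without that hypothesis.
Let the leaders have smooth costs, compact convex strategy sets, and $n$ variables in total.
Let the followers play a smooth convex game with compact strategy sets, a positive definite Jacobian, and linearly independent active constraints.
Suppose that switching one constraint changes the vector of the leaders' marginal costs by at most $\Delta$ in the Euclidean norm.
Then, for almost every small perturbation of the right-hand sides of the constraints, some tuple of strategies is Bouligand stationary up to an error of $O(\Delta\log^{3/2}n)$ in each variable.
The bound does not depend on the number of followers.
An error of order $\Delta$ is unavoidable, and the limits of the smoothing method can have an error of order $n\Delta$.
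The proof rests on a nonlinear Koml\'os-type theorem for variational inequalities with jumps, which also gives a Brouwer theorem for integer points.
Finally, we deduce that local leader--follower Nash equilibria exist in the same games under adjustment costs of the same size as the error.
\end{abstract}

\section{Introduction}

In a multi-leader--multi-follower game (MLMFG), several leaders move simultaneously, and several followers then play a Nash game that depends on the leaders' choices.
The model is used for electricity markets and for the pricing of computing resources; see \cite{Pang2005,Hori2023} and the references there.
When the followers' equilibrium is unique, it defines a response function, and the MLMFG reduces to a game among the leaders.

The basic obstacle is that the reduced game may have no equilibrium \cite{Pang2005}.
The known existence theorems use special structure, such as an explicit response that makes each leader's problem convex \cite{Herty2022,Hu2011}, or a potential for the leaders' costs \cite{Kulkarni2015}.

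For general nonlinear followers, Hori, Tsuyuguchi, and Fukuda \cite{Hori2023} turned to stationary equilibria.
Following Facchinei et al.\ \cite{Facchinei1999}, they smooth the response and solve a variational inequality (VI) for the leaders.
They show that the limits are Bouligand (B-) stationary, meaning that no leader has a descent direction, under two hypotheses: the partial Jacobians of the smoothing are consistent, and the reduced costs are Clarke regular.
They also name local equilibria as a subject that has not been studied.
A later penalty approach \cite{Hori2026} treats a wider class of followers and relates the equilibria of the penalized and original games.

Regularity, however, rules out the main source of nonexistence.
The kink caused by one constraint can be convex for one leader and concave for another.
The first leader then moves onto the kink, and the second moves off it.
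Many kinks can meet at one point, and their effects add up.
It is therefore natural to ask how far from B-stationarity a general MLMFG can be.

In this paper, we show that the answer is generically the effect of \emph{one} constraint, up to a polylogarithmic factor.
We work with smooth convex followers that satisfy the linear independence constraint qualification (LICQ) and have a positive definite Jacobian, and all strategy sets are compact and convex (Assumption~\ref{asmp:LF}).
Let $n$ be the total number of the leaders' variables.
Let $\Delta>0$ bound the Euclidean norm of the change in their marginal costs when a single constraint is switched.
Theorem~\ref{thm:main} states that, for almost every small perturbation of the right-hand sides of the followers' constraints, some tuple of strategies is B-stationary up to $C_n\Delta$ in each variable, where
\begin{align}\label{eq:Cn}
    C_n:=\Bigl(1+\sqrt{\tfrac12\ln n}\Bigr)\ln(4n+2).
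\end{align}
The leaders' costs need no convexity, regularity, or potential.

The result is in the spirit of Starr's approximate equilibria for nonconvex economies \cite{Starr1969}.
Generically at most $n$ kinks meet, so convexification gives an error $n\Delta$, and independent random rounding gives $\sqrt n\,\Delta/2$.
If the effects of the constraints were additive, doing better would be the Koml\'os problem of discrepancy theory.
There Banaszczyk's theorem \cite{Banaszczyk1998} gives a factor $O(\sqrt{\log n})$, which has since been improved \cite{BansalJiang2025}, and we claim nothing new for that case.

When the followers interact, the effect of a constraint depends on which other constraints are active.
The closest published results on non-additive discrepancy are those of Hollender et al.\ \cite{Hollender2025} and Dupr\'e la Tour and Fujii \cite{Dupre2025}.
They obtain $O(\sqrt{n\log n})$ for $n$ set functions with bounded increments by rounding multilinear extensions.
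As explained in \cite{Hollender2025}, the partial coloring methods of the additive theory fail in this setting; see \cite{Avila2026} for progress on coverage functions.

We do not round a solution of the smoothed game.
We place all the pieces of the leaders' marginal costs in one symmetric matrix that depends continuously on the strategies.
A topological argument shows that this matrix is singular somewhere, and an estimate shows that this can happen only near an almost stationary point.
Several ingredients are borrowed.
The topological lemma is the nontriviality of the Bott class \cite{Atiyah1964}, and the signs in the matrix are those of Huang's signed hypercube \cite{Huang2019}.
Comparing a growing Clifford potential with its commutator is a standard device of index theory \cite{Loring2017,Wang2021}.

Our contributions are as follows:
\begin{enumerate}
    \item We prove the above existence theorem, and deduce a local leader--follower Nash equilibrium under adjustment costs of $C_n\Delta$ per unit (Theorem~\ref{thm:main} and Corollary~\ref{cor:local});
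    \item We prove a polylogarithmic Koml\'os-type bound for piecewise continuous VIs, in which the jumps may be dense and may depend on the state (Theorem~\ref{thm:VI});
    \item We show that the error cannot be reduced below $\Delta/\sqrt8$, that the exceptional set of perturbations is needed, and that all limits of the smoothing method can have error $(n-1)\Delta/\sqrt8$ (Section~\ref{sec:ex}).
\end{enumerate}

Section~\ref{sec:prelim} contains two lemmas on matrices.
Section~\ref{sec:MLF} defines the game and the size of its kinks.
Section~\ref{sec:main} proves the main theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $t_\pm:=\max\{\pm t,0\}$.
The symbol $\nabla$ denotes the transposed Jacobian.
For a nonempty closed convex set $X\subset\R^n$, let $\Pi_X$ be the projection onto $X$ and ${\cal N}_X(x)$ the normal cone.
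Recall that $x=\Pi_X(u)$ if and only if $x\in X$ and $u-x\in{\cal N}_X(x)$.

Fix real symmetric matrices $E_1,\dots,E_n$ of order $2^n$ such that $E_j^2=I$ and $E_iE_j=-E_jE_i$ for $i\ne j$; for example,
$$
    E_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I^{\otimes(n-j)}.
$$
Let ${\cal I}$ be a finite set whose elements $p$ carry signs $\chi_p\in\{\pm1\}$, and let ${\cal H}:=\R^{\cal I}\otimes\R^{2^n}$.
A vector $\psi\in{\cal H}$ has blocks $\psi_p\in\R^{2^n}$, and matrices indexed by ${\cal I}$ act on the first factor of ${\cal H}$.
Put $\Gamma:=\diag(\chi_p)$ and $c_j:=\Gamma\otimes E_j$.

A matrix $A$ indexed by ${\cal I}$ is \emph{odd} if $A_{pq}=0$ whenever $\chi_p=\chi_q$.
Odd matrices anticommute with $\Gamma$ and with every $c_j$, while diagonal matrices commute with them.
For a family $v=(v_p)_{p\in{\cal I}}$ in $\R^n$, define the symmetric matrix $c(v):=\sum_j\diag_p(v_{pj})\,c_j$.
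Then
\begin{align}\label{eq:square}
    c(v)^2=\diag(\|v_p\|^2).
\end{align}
A vector $u\in\R^n$ is identified with a constant family.

The following lemma is a form of a classical fact \cite{Atiyah1964}; we include a proof.

\begin{lemma}\label{lem:topology}
    Suppose that $\sum_p\chi_p\ne0$.
    Let $T(u)=A(u)+c(v(u))$, where the odd symmetric matrix $A(u)$ and the family $v(u)$ are continuous in $u\in\R^n$.
    If $T(u)=c(u)$ whenever $\|u\|$ is large, then $T(u)$ is singular for some $u$.
\end{lemma}
\begin{proof}
    Suppose not.
    Convolution with a narrow symmetric mollifier preserves the hypotheses and the nonsingularity, so we may assume that $T$ is smooth.
    Let $\Omega:=\Gamma c_1\cdots c_n$.
    The commutation rules give $\Omega T=(-1)^{n-1}T\Omega$.
    Hence $J:=T(T^2)^{-1/2}$ is smooth and satisfies
    $$
        J^2=I,\qquad \Omega J=(-1)^{n-1}J\Omega,\qquad J\,dJ=-dJ\,J.
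    $$
    Conjugation by $J$ changes the sign of the matrix-valued $n$-form $\Omega(dJ)^n$, and thus $\tr(\Omega(dJ)^n)=0$.

    For any smooth matrix function $J$, this trace is the exterior derivative of $\tr(\Omega J(dJ)^{n-1})$.
    By Stokes' theorem, its integral over a ball depends only on the boundary values of $J$.
    On a sphere of large radius $R$ we have $J(u)=c(u)/R$.
    Replacing $J$ by this linear function inside the ball gives the integrand
    $$
        n!\,R^{-n}\tr(\Omega c_1\cdots c_n)\,du=\pm\, n!\,R^{-n}2^n\sum_p\chi_p\,du,
    $$
    because $(c_1\cdots c_n)^2=\pm I$.
    Its integral is not zero, which is a contradiction.
\end{proof}

\begin{definition}
    Let $k\ge1$ be an integer and $\sigma\ge0$.
    A family $(v_p)_{p\in{\cal I}}$ in a Hilbert space is \emph{$(k,\sigma)$-adapted} to a symmetric matrix $A$ if $\|v_p-v_q\|\le\sigma$ whenever $A_{pq}\ne0$, and if for each $p$ at most $k$ indices $q$ satisfy both $A_{pq}\ne0$ and $v_q\ne v_p$.
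\end{definition}

For random variables, the Hilbert space is $L^2$.
We put
$$
    \kappa_k:=2+\sqrt{2\ln k}.
$$
The next proof uses a triangle wave, as in the classical proof of Bernstein's inequality.

\begin{lemma}\label{lem:gauss}
    Let $A$ be symmetric with $\|A\|\le1$.
    Let $(Z_p)$ be a centered jointly Gaussian family that is $(k,\sigma)$-adapted to $A$, and let $Z:=\diag(Z_p)$.
    Then
    $$
        \E\|(ZA-AZ)\psi\|^2\le\kappa_k^2\sigma^2\|\psi\|^2\qquad\forall\psi\in{\cal H}.
    $$
\end{lemma}
\begin{proof}
    Put $\tau:=\sigma\sqrt{2\ln k}$.
    Let $\Lambda:=0$ if $\tau=0$, and otherwise let
    $$
        \Lambda(t):=\frac{8\tau}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi t}{2\tau}.
    $$
    This triangle wave is $1$-Lipschitz and equals $t$ on $[-\tau,\tau]$, and the absolute values of its coefficients sum to $\tau$.
    The entries of $ZA-AZ$ are
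    $$
        A_{pq}(Z_p-Z_q)=A_{pq}\Lambda(Z_p-Z_q)+A_{pq}e_{pq},\qquad |e_{pq}|\le2(|Z_p-Z_q|-\tau)_+.
    $$
    For real $\zeta$, the matrix with entries $A_{pq}\sin\zeta(Z_p-Z_q)$ is the imaginary part of $e^{\mathrm i\zeta Z}Ae^{-\mathrm i\zeta Z}$ and has norm at most $1$.
    Hence the first terms form a matrix of norm at most $\tau$.

    The standard normal density $\varphi$ satisfies $\varphi(t+\beta)\le e^{-\beta^2/2}\varphi(t)$ for $t,\beta\ge0$.
    Therefore, if $A_{pq}\ne0$,
    $$
        \E e_{pq}^2\le8\sigma^2\int_0^\infty t^2\varphi\bigl(t+\sqrt{2\ln k}\bigr)\,dt\le\frac{4\sigma^2}{k}.
    $$
    Since $\sum_qA_{pq}^2\le1$, the Cauchy--Schwarz inequality gives
    $$
        \E\sum_p\Bigl\|\sum_qA_{pq}e_{pq}\psi_q\Bigr\|^2\le\sum_q\|\psi_q\|^2\sum_{p:A_{pq}\ne0}\E e_{pq}^2\le4\sigma^2\|\psi\|^2,
    $$
    where the inner sum has at most $k$ nonzero terms.
    The triangle inequality in $L^2$ now yields the bound $(\tau+2\sigma)^2\|\psi\|^2$.
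\end{proof}

\section{The multi-leader--multi-follower games}\label{sec:MLF}

We use the model of \cite{Hori2023}.
Leader $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in X^\nu\subset\R^{n_\nu}$ and has the cost $\theta^\nu(x,y)$.
Put $X:=X^1\times\dots\times X^N\subset\R^n$.
Given $x\in X$, follower $\omega\in\{1,\dots,M\}$ solves
\begin{align}\label{prob:follower}
    \min_{y^\omega\in\R^{m_\omega}}\gamma^\omega(x,y^\omega,y^{-\omega})\qquad\text{s.t. }g^\omega(x,y^\omega)\le b^\omega.
\end{align}
We collect the constraints as $g(x,y)\le b\in\R^l$, and the gradients $\nabla_{y^\omega}\gamma^\omega$ as $G(x,y)$.
The nominal game has $b=0$.

\begin{assumption}\label{asmp:LF}
    The following conditions hold for all $\nu$, $\omega$, and $x\in X$:
    \begin{itemize}
        \item[(L1)] $\theta^\nu$ is of class $C^1$;
        \item[(L2)] $X^\nu$ is nonempty, compact, and convex;
        \item[(F1)] $\gamma^\omega$ and $g^\omega$ are of class $C^2$, and the components of $g^\omega(x,\cdot)$ are convex;
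        \item[(F2)] the set $\{y\mid g(x,y)\le0\}$ is nonempty and compact;
        \item[(F3)] the LICQ with respect to $y$ holds at every point of this set;
        \item[(F4)] the matrix $\nabla_yG(x,y)$, which need not be symmetric, is positive definite for all $y$.
    \end{itemize}
\end{assumption}

The followers' Karush--Kuhn--Tucker (KKT) conditions in the unknown $w=(y,z,\lambda)$ are
\begin{gather}
    G(x,y)+\nabla_yg(x,y)\lambda=0,\qquad g(x,y)+z=b,\label{eq:KKT1}\\
    0\le\lambda\perp z\ge0.\label{eq:KKT2}
\end{gather}
For $b=0$ they have a solution by (F1)--(F3).
At any solution, the matrix $L:=\nabla_yG^\top+\sum_i\lambda_i\nabla^2_{yy}g_i$ is positive definite.
We use the following standard fact: a KKT point at which the LICQ holds and $L$ is positive definite extends to a locally unique solution that is continuous in the parameters \cite{Robinson1980}; see also \cite[Section~4.1]{Hori2023}.
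The LICQ persists along this solution.
Moreover, $y$ is globally unique by (F4), and then $\lambda$ is unique by the LICQ.

Since $X$ is compact, there is thus an open ball ${\cal B}\subset\R^l$ around $0$ such that \eqref{eq:KKT1}--\eqref{eq:KKT2} has a unique solution $w(x,b)$ for $(x,b)\in X\times{\cal B}$.
This solution is continuous and satisfies the LICQ, and $y(x,b)$ is the followers' unique Nash equilibrium.
We omit $b$ when it is fixed.
The \emph{reduced cost} of leader $\nu$ is $\Theta^\nu(x):=\theta^\nu(x,y(x))$.

Next we describe the smooth pieces of the response.
Put $h(x,b):=\lambda(x,b)-z(x,b)$.
A sign pattern $s\in\{\pm1\}^l$ is \emph{admissible} at $(x,b)$ if $s_ih_i(x,b)\ge0$ for all $i$.
In that case $w(x,b)$ satisfies
\begin{align}\label{eq:piece}
    z_i=0\ \text{ if }s_i=1,\qquad\lambda_i=0\ \text{ if }s_i=-1.
\end{align}
Two patterns are \emph{adjacent} if they differ in exactly one position.

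\begin{proposition}\label{prop:pieces}
    Suppose that Assumption~\ref{asmp:LF} holds and that $s$ is admissible at $(\bar x,\bar b)\in X\times{\cal B}$.
    Near this point, the equations \eqref{eq:KKT1} and \eqref{eq:piece} have a locally unique $C^1$ solution $w_s=(y_s,z_s,\lambda_s)$ through $w(\bar x,\bar b)$, and $H_s:=\lambda_s+z_s$ has the following properties:
    \begin{itemize}
        \item[(a)] $\nabla_bH_s$ is nonsingular;
        \item[(b)] for $x\in X$, the pattern $s$ is admissible at $(x,b)$ if and only if $H_s(x,b)\ge0$, and then $w=w_s$ and $s_ih_i=[H_s]_i$ at that point.
    \end{itemize}
\end{proposition}
\begin{proof}
    For fixed $x$, the linearized equations are
    $$
        L\dot y+\nabla_yg\,\dot\lambda=0,\qquad\nabla_yg^\top\dot y+\dot z=\dot b,
    $$
    together with \eqref{eq:piece} for $(\dot z,\dot\lambda)$.
    If $\dot b=0$, then $\dot y^\top L\dot y=\dot z^\top\dot\lambda=0$.
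    Hence $\dot y=0$ and $\dot z=0$, and $\dot\lambda=0$ by the LICQ.
    The implicit function theorem gives $w_s$.

    If $\dot\lambda+\dot z=0$, then both vectors vanish by \eqref{eq:piece}, so $\dot y=0$ and $\dot b=0$.
    This proves (a).
    If $H_s\ge0$, then $w_s$ solves the KKT conditions and equals $w$.
    Conversely, if $s$ is admissible, then $w=w_s$ by continuity and local uniqueness.
    This proves (b).
\end{proof}

Let $X_s\subset X$ be the closed set on which $s$ is admissible.
On it, the leaders' marginal costs for the piece $s$ form the vector
$$
    F_s(x):=\Bigl[\nabla_{x^\nu}\theta^\nu(x,y(x))+\nabla_{x^\nu}y_s(x)\nabla_y\theta^\nu(x,y(x))\Bigr]_{\nu=1}^N\in\R^n.
$$
By Proposition~\ref{prop:pieces}, $F_s$ is continuous in $(x,b)$ wherever $s$ is admissible.

\begin{definition}\label{def:jump}
    The \emph{jump size} of the MLMFG is
    $$
        \Delta(b):=\max\{\|F_s(x)-F_{s'}(x)\|\mid s,s'\text{ adjacent},\ x\in X_s\cap X_{s'}\},
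    $$
    with $\Delta(b):=0$ if there is no such point.
\end{definition}

Thus $\Delta(b)$ measures the effect of declaring one degenerate constraint active rather than inactive.

\begin{definition}\label{def:stationary}
    For $\rho\ge0$, a tuple $x^*\in X$ is a \emph{$\rho$-B-stationary Nash equilibrium} if, for every $\nu$, the directional derivatives of $\Theta^\nu(\cdot,x^{*,-\nu})$ satisfy
    $$
        (\Theta^\nu)'(x^*;x^\nu-x^{*,\nu})\ge-\rho\|x^\nu-x^{*,\nu}\|_1\qquad\forall x^\nu\in X^\nu.
    $$
    The pair $(x^*,y(x^*))$ is a \emph{local leader--follower (LF) Nash equilibrium} if each $x^{*,\nu}$ is a local minimizer of $\Theta^\nu(\cdot,x^{*,-\nu})$ on $X^\nu$.
\end{definition}

For $\rho=0$ this is the B-stationary Nash equilibrium of \cite{Hori2023}.
The definition concerns the true response, with no smoothing or convexification.

\section{Nonlinear discrepancy and existence of nearly stationary Nash equilibrium}\label{sec:main}

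We first prove a theorem on VIs with jumps, which does not refer to games.
We then apply it to the pieces $F_s$.

\subsection{Variational inequalities with small jumps}

Define $S\colon\R^n\to\R^n$ by $S(v)_j:=n^{-1/2}\sinh v_j$.
Note that
\begin{align}\label{eq:large}
    \|v\|_\infty>\arsinh\sqrt n\quad\Longrightarrow\quad\|S(v)\|>1.
\end{align}
The next lemma is the main estimate.
It restricts only the increments of the family $v$, not its size.

\begin{lemma}\label{lem:nonsingular}
    Let $A$ be odd and symmetric with $A^2=I$.
    Let $(v_p)$ be a family in $\R^n$ that is $(k,\sigma)$-adapted to $A$, where $\kappa_k\sigma<1$.
    Then $T:=A+c\bigl((S(v_p))_p\bigr)$ is nonsingular.
\end{lemma}
\begin{proof}
    Define
    $$
        S_j:=n^{-1/2}\diag_p(\sinh v_{pj}),\quad W_j:=n^{-1/2}\diag_p(\cosh v_{pj}),\quad W:=\Bigl(\sum_jW_j^2\Bigr)^{1/2}.
    $$
    Then $W^2=I+\sum_jS_j^2$.
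    Since $A$ anticommutes with each $c_j$, \eqref{eq:square} gives
    $$
        T^2=W^2+\sum_jc_j(S_jA-AS_j).
    $$
    Let $A_j$ be the odd antisymmetric matrix with entries $A_{pq}\tanh\frac{v_{pj}-v_{qj}}2$.
    The identity
    $$
        \sinh t-\sinh t'=(\cosh t+\cosh t')\tanh\tfrac{t-t'}2
    $$
    yields $S_jA-AS_j=W_jA_j+A_jW_j$.
    Moreover, $(c_jW_jA_j)^\top=c_jA_jW_j$.
    Therefore
    \begin{align}\label{eq:Tsquare}
        \|T\psi\|^2=\|W\psi\|^2+2\langle\psi,K\psi\rangle,\qquad K:=\sum_jc_jW_jA_j.
    \end{align}

    We write $K$ as an average of commutators.
    Let $\eta_j,\eta_j'$, $j=1,\dots,n$, be independent standard normal variables.
    For $\zeta>0$, put
    \begin{align*}
        Z^\zeta_p&:=\sum_j\bigl(\eta_j\cos\zeta v_{pj}+\eta'_j\sin\zeta v_{pj}\bigr),\\
        \xi^\zeta_{pj}&:=-\eta_j\sin\zeta v_{pj}+\eta'_j\cos\zeta v_{pj}.
    \end{align*}
    Direct calculation gives $\E(\xi^\zeta_{pj})^2=1$ and
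    $$
        \E(Z^\zeta_p-Z^\zeta_q)^2\le\zeta^2\|v_p-v_q\|^2,\qquad
        \E\bigl[\xi^\zeta_{pj}(Z^\zeta_p-Z^\zeta_q)\bigr]=\sin\zeta(v_{pj}-v_{qj}).
    $$
    In particular, $(Z_p^\zeta)$ is $(k,\zeta\sigma)$-adapted to $A$.
    We also use the classical integrals
    $$
        \int_0^\infty\frac{2\sin\zeta t}{\sinh\pi\zeta}\,d\zeta=\tanh\frac t2,\qquad
        \int_0^\infty\frac{2\zeta}{\sinh\pi\zeta}\,d\zeta=\frac12.
    $$
    With $Z^\zeta:=\diag(Z^\zeta_p)$ and $P^\zeta:=\sum_jc_jW_j\diag_p(\xi^\zeta_{pj})$, we obtain
    $$
        K=\int_0^\infty\frac{2}{\sinh\pi\zeta}\,\E\bigl[P^\zeta(Z^\zeta A-AZ^\zeta)\bigr]\,d\zeta.
    $$
    The matrix $P^\zeta$ is symmetric, and \eqref{eq:square} gives $\E\|P^\zeta\psi\|^2=\|W\psi\|^2$.
    By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss},
    $$
        |\langle\psi,K\psi\rangle|\le\int_0^\infty\frac{2}{\sinh\pi\zeta}\,\|W\psi\|\,\kappa_k\zeta\sigma\|\psi\|\,d\zeta=\frac{\kappa_k\sigma}2\|W\psi\|\,\|\psi\|.
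    $$
    Since $\|\psi\|\le\|W\psi\|$, \eqref{eq:Tsquare} implies $\|T\psi\|^2\ge(1-\kappa_k\sigma)\|\psi\|^2$.
\end{proof}

\begin{theorem}\label{thm:VI}
    Let $X\subset\R^n$ be nonempty, compact, and convex.
    Let $h\colon X\to\R^l$ be continuous, and suppose that at most $k\ge1$ of its components vanish at any point.
    For $s\in\{\pm1\}^l$, let $X_s:=\{x\in X\mid s_ih_i(x)\ge0\ \forall i\}$ and let $F_s\colon X_s\to\R^n$ be continuous.
    Suppose that $\Delta\ge0$ satisfies
    $$
        \|F_s(x)-F_{s'}(x)\|\le\Delta\quad\text{for all adjacent }s,s'\text{ and all }x\in X_s\cap X_{s'}.
    $$
    Then there exist $s$, $x\in X_s$, and $r\in F_s(x)+{\cal N}_X(x)$ such that
    $$
        \|r\|_\infty\le\kappa_k\Delta\arsinh\sqrt n.
    $$
\end{theorem}
\begin{proof}
    Suppose not.
    The infimum of $\|r\|_\infty$ over all such triples $(s,x,r)$ is attained, because $X$ is compact and ${\cal N}_X$ has a closed graph.
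    Hence we can choose $\Delta'>\Delta$ and $\alpha>0$ such that
    \begin{align}\label{eq:contrary}
        \kappa_k\alpha\Delta'<1,\qquad\alpha\|r\|_\infty>\arsinh\sqrt n\quad\text{for all such triples}.
    \end{align}

    \emph{Step 1: extension of the pieces.}
    Extend each $F_s$ continuously to $X$.
    Call $s$ \emph{$\delta$-admissible} at $x$ if $s_ih_i(x)\ge-\delta$ for all $i$.
    By compactness, there is $\delta>0$ with two properties at every $x\in X$.
    First, at most $k$ indices satisfy $|h_i(x)|\le\delta$.
    Second, $\|F_s(x)-F_{s'}(x)\|\le\Delta'$ whenever $s$ and $s'$ are adjacent and both are $\delta$-admissible.

    Given $x$ and $s$, obtain a random pattern $\tilde s$ by reversing each $s_i$ independently with probability $\min\{1,(s_ih_i(x))_-/\delta\}$.
    Then $\tilde s$ is always $\delta$-admissible.
    Put $\hat F(x,s):=\E F_{\tilde s}(x)$.
    This function is continuous in $x$ and equals $F_s(x)$ on $X_s$.
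    Reversing $s_i$ affects only the law of $\tilde s_i$.
    It therefore changes $\hat F(x,s)$ by at most $\Delta'$, and does not change it if $|h_i(x)|\ge\delta$.

    For $u\in\R^n$ and $x=\Pi_X(u)$, let
    $$
        f(u,s):=\hat F(x,s)+u-x.
    $$
    The difference $f(u,s)-u$ is bounded, and $f(u,s)\in F_s(x)+{\cal N}_X(x)$ if $x\in X_s$.
    By \eqref{eq:large}, \eqref{eq:contrary}, and compactness, there is $\delta'>0$ such that
    \begin{align}\label{eq:bad}
        \|S(\alpha f(u,s))\|>1\quad\text{whenever $s$ is $\delta'$-admissible at }\Pi_X(u).
    \end{align}

    \emph{Step 2: construction of the matrix.}
    Let ${\cal I}:=\{+,-,*\}^l$, and let $\chi_p$ be $1$ or $-1$ according as $p$ has an even or odd number of stars.
    Then $\sum_p\chi_p=(2-1)^l=1$.
    Define the pattern $s(p)$ by $s(p)_i=-1$ if $p_i=-$, and $s(p)_i=1$ otherwise.
    In the basis $(+,-,*)$, put
    $$
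        \Sigma:=\begin{bmatrix}1&0&0\\0&1&0\\0&0&-1\end{bmatrix},\qquad
        D(t):=\begin{bmatrix}0&0&t_-\\0&0&t_+\\t_-&t_+&0\end{bmatrix}.
    $$
    Then $\Sigma D(t)=-D(t)\Sigma$ and $D(t)^2=\diag(t_-^2,t_+^2,t^2)$.
    For $x=\Pi_X(u)$, define
    $$
        Q(u):=\sum_{i=1}^l\Sigma^{\otimes(i-1)}\otimes D(h_i(x))\otimes I^{\otimes(l-i)}.
    $$
    This matrix is odd, symmetric, and continuous in $u$.
    Its summands anticommute, so $Q^2=\diag(d_p^2)$, where $d_p\ge0$ and $d_p^2=\sum_i[D(h_i(x))^2]_{p_ip_i}$.
    The formula for $D(t)^2$ shows that
    \begin{align}\label{eq:dp}
        s(p)\text{ is $d_p$-admissible at }x.
    \end{align}
    Since $Q$ commutes with $Q^2$, we have $d_p=d_q$ whenever $Q_{pq}\ne0$.
    Now put
    $$
        A_{pq}(u):=\frac{Q_{pq}(u)}{\max\{d_p,\delta'\}},\qquad v_p(u):=\alpha f(u,s(p)),
    $$
    and $T(u):=A(u)+c\bigl((S(v_p(u)))_p\bigr)$.
    The matrix $A(u)$ is odd, symmetric, and continuous, and $\|A(u)\|\le1$.

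    \emph{Step 3: $T(u)$ is nonsingular for every $u$.}
    The matrix $T(u)$ is block diagonal with respect to the partition of ${\cal I}$ into $\{p\mid d_p<\delta'\}$ and $\{p\mid d_p\ge\delta'\}$.
    On the first block, $\|S(v_p)\|>1$ by \eqref{eq:bad} and \eqref{eq:dp}.
    This block is nonsingular by \eqref{eq:square} and $\|A\|\le1$.

    On the second block, $A^2=I$.
    If $A_{pq}\ne0$, then $p$ and $q$ differ in exactly one position $i$, and for given $p$ and $i$ there is at most one such $q$.
    By Step~1, the family $v$ is $(k,\alpha\Delta')$-adapted to $A$.
    Lemma~\ref{lem:nonsingular} and \eqref{eq:contrary} show that this block is also nonsingular.

    \emph{Step 4: the contradiction.}
    On a sphere $\|u\|=R$ of large radius, $\|S(v_p)\|>1$ and $\|v_p-\alpha u\|<\alpha R$ for all $p$.
    On this sphere we deform $T$ by three successive linear homotopies: from $A$ to $0$, from each $v_p$ to $\alpha u$, and from $S(\alpha u)$ to $2u$.
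    By \eqref{eq:square}, the matrix remains nonsingular throughout; for the last homotopy, note that $\langle S(\alpha u),u\rangle>0$.
    Use this deformation to redefine $T$ on the shell $R\le\|u\|\le2R$, and put $T(u):=c(u)$ outside.
    The resulting family is nonsingular everywhere, contrary to Lemma~\ref{lem:topology}.
\end{proof}

Since $(\sqrt n+\sqrt{n+1})^2<4n+2$, the constant in \eqref{eq:Cn} satisfies
\begin{align}\label{eq:strict}
    \kappa_n\arsinh\sqrt n<C_n.
\end{align}
The simplest case of Theorem~\ref{thm:VI} is a Brouwer theorem for integer points.

\begin{corollary}\label{cor:lattice}
    Let $X=[0,m]^n$ for a positive integer $m$, and let $\Phi\colon X\cap\mathbb Z^n\to X$ satisfy $\|\Phi(a)-\Phi(a')\|\le\ell$ whenever $\|a-a'\|=1$.
    Then some $a\in X\cap\mathbb Z^n$ satisfies $\|a-\Phi(a)\|_\infty\le(\ell+1)C_n$.
\end{corollary}
\begin{proof}
    Take the functions $x_j-i+\frac12$, where $1\le j\le n$ and $1\le i\le m$, as the components of $h$.
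    The nonempty sets $X_s$ are the unit cubes centered at the integer points $a$, intersected with $X$.
    Put $F_s:=a-\Phi(a)$ and apply Theorem~\ref{thm:VI} with $k=n$ and $\Delta=\ell+1$.
    If the normal vector $r-F_s$ has a positive $j$th component, then $a_j=m$, and thus $a_j-\Phi_j(a)\ge0$.
    The negative case is symmetric.
    Hence $|a_j-\Phi_j(a)|\le|r_j|$ for all $j$.
\end{proof}

\begin{remark}
    The point $a$ cannot in general be obtained by rounding an exact fixed point.
    Let $m=n$, $x^\circ=(\frac12,\dots,\frac12)$, and $\Phi(x)=\Pi_X(x^\circ+\frac12\|x-x^\circ\|e_1)$, where $e_1$ is the first unit vector.
    This contraction has the unique fixed point $x^\circ$, but it moves the first coordinate of every point of $\{0,1\}^n$ by at least $\sqrt n/4-1/2$.
\end{remark}

\subsection{Existence of nearly stationary Nash equilibrium}

Theorem~\ref{thm:VI} produces a piece of the response on which the leaders are almost stationary.
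It remains to move into the interior of that piece while almost preserving the normal vector.
Here the perturbation $b$ is used, much as in the genericity theory of Scholtes and St\"ohr \cite{Scholtes2001}.

\begin{lemma}\label{lem:generic}
    Under Assumption~\ref{asmp:LF}, almost every $b\in{\cal B}$ has the following properties:
    \begin{itemize}
        \item[(a)] at each $x\in X$, at most $n$ components of $h(x,b)$ vanish;
        \item[(b)] if $s$ is admissible at $(\Pi_X(u),b)$, then every neighborhood of $u$ contains a point $u'$ with $s_ih_i(\Pi_X(u'),b)>0$ for all $i$.
    \end{itemize}
\end{lemma}
\begin{proof}
    Fix $s$.
    Cover the set of pairs $(x,b)$ at which $s$ is admissible by countably many products $U\times V$ of open balls on which Proposition~\ref{prop:pieces} applies.
    By part (a) of that proposition, the balls can be taken so small that some fixed $d\in\R^l$ satisfies $\nabla_bH_s^\top d>0$ throughout $U\times V$.

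    In $U\times V$, the common zeros of any $n+1$ components of $H_s$ form a $C^1$ manifold of dimension $l-1$, or the empty set.
    Its projection onto $V$ has measure zero.
    Every pair $(x,b)$ has an admissible pattern, so removing these countably many null sets gives (a).

    Let $O\subset\R^n$ be a closed ball with rational center and radius such that $\Pi_X(O)\subset U$.
    The function
    $$
        \mu(b):=\max_{u\in O}\min_i\,[H_s(\Pi_X(u),b)]_i
    $$
    is continuous on $V$ and strictly increasing in the direction $d$.
    Its zero set has measure zero by Fubini's theorem.
    Remove these countably many sets as well.
    If $s$ is admissible at $(\Pi_X(u),b)\in U\times V$, choose an arbitrarily small such ball $O$ containing $u$.
    Then $\mu(b)\ge0$, and hence $\mu(b)>0$.
    Proposition~\ref{prop:pieces}(b) now gives (b).
\end{proof}

We are ready to prove the main result.

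\begin{theorem}\label{thm:main}
    Suppose that Assumption~\ref{asmp:LF} holds.
    For every $b\in{\cal B}$ outside a set of measure zero, which does not depend on the leaders' costs, the following is true.
    If $\Delta>0$ and $\Delta\ge\Delta(b)$, then the MLMFG has a $C_n\Delta$-B-stationary Nash equilibrium $x^*$.

    Moreover, $x^*$ can be chosen so that the followers' KKT point is strictly complementary, each $\Theta^\nu$ is of class $C^1$ near $x^*$, and some $r\in\R^n$ with $\|r\|_\infty<C_n\Delta$ satisfies
    \begin{align}\label{eq:residual}
        r^\nu\in\nabla_{x^\nu}\Theta^\nu(x^*)+{\cal N}_{X^\nu}(x^{*,\nu})\qquad\forall\nu\in\{1,\dots,N\}.
    \end{align}
\end{theorem}
\begin{proof}
    Take $b$ as in Lemma~\ref{lem:generic}.
    Theorem~\ref{thm:VI} applies with $k=n$.
    Together with \eqref{eq:strict}, it gives $s$, $\bar x\in X_s$, and $\bar r\in F_s(\bar x)+{\cal N}_X(\bar x)$ with $\|\bar r\|_\infty<C_n\Delta$.
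    Put $u:=\bar x+\bar r-F_s(\bar x)$, so that $\Pi_X(u)=\bar x$.
    Choose $u'$ as in Lemma~\ref{lem:generic}(b), and let
    $$
        x^*:=\Pi_X(u'),\qquad r:=F_s(x^*)+u'-x^*.
    $$
    If $u'$ is close enough to $u$, then $\|r\|_\infty<C_n\Delta$ by continuity.

    Since $s_ih_i(x^*)>0$ for all $i$, strict complementarity holds and $y=y_s$ near $x^*$.
    Hence the blocks of $F_s(x^*)$ are the gradients $\nabla_{x^\nu}\Theta^\nu(x^*)$, and \eqref{eq:residual} follows.
    Finally, for $x^\nu\in X^\nu$,
    \begin{align}\label{eq:slope}
        \langle\nabla_{x^\nu}\Theta^\nu(x^*),x^\nu-x^{*,\nu}\rangle\ge\langle r^\nu,x^\nu-x^{*,\nu}\rangle\ge-\|r\|_\infty\|x^\nu-x^{*,\nu}\|_1,
    \end{align}
    which gives the inequality in Definition~\ref{def:stationary}.
\end{proof}

\begin{remark}
    By compactness and the continuity of $F_s$, we have $\limsup_{b\to0}\Delta(b)\le\Delta(0)$.
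    Thus any $\Delta>\Delta(0)$ can be used for almost all sufficiently small $b$.
\end{remark}

Because the response is smooth near $x^*$, the theorem also yields local equilibria.

\begin{corollary}\label{cor:local}
    In the setting of Theorem~\ref{thm:main}, let $x^*$ and $r$ be as in its second statement.
    \begin{itemize}
        \item[(a)] Each $x^{*,\nu}$ is a strict local minimizer on $X^\nu$ of
        $$
            \Theta^\nu(x^\nu,x^{*,-\nu})+C_n\Delta\|x^\nu-x^{*,\nu}\|_1.
        $$
        That is, $(x^*,y(x^*))$ is a local LF Nash equilibrium when deviations cost $C_n\Delta$ per unit.
        \item[(b)] Suppose that $G$ and $g$ are affine in $(x,y)$ and that each $\theta^\nu$ is convex in $(x^\nu,y)$.
        Then $(x^*,y(x^*))$ is a local LF Nash equilibrium of the MLMFG with the leaders' costs $\theta^\nu-\langle r^\nu,x^\nu\rangle$.
    \end{itemize}
\end{corollary}
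\begin{proof}
    Part (a) follows from differentiability, \eqref{eq:slope}, and $\|r\|_\infty<C_n\Delta$.
    In (b), the system \eqref{eq:KKT1} and \eqref{eq:piece} is linear, so $y_s$ is affine.
    Hence $\Theta^\nu(\cdot,x^{*,-\nu})$ is convex near $x^{*,\nu}$, and \eqref{eq:residual} is sufficient for local optimality.
\end{proof}

\section{Examples}\label{sec:ex}

We first estimate the jump size for nonlinear followers who interact on a network.
Their response need not be known explicitly.

\begin{proposition}\label{prop:network}
    Suppose that Assumption~\ref{asmp:LF} holds, and that each follower chooses a scalar subject to a constant lower and upper bound.
    Let $L_{ij}:=\partial G_i/\partial y_j$.
    Suppose that there are constants $\mu>0$, $\bar L$, $a$, and $\beta$ such that, at every point $(x,y(x))$ and for all $i$ and $\nu$,
    \begin{gather*}
        \mu+\max\Bigl\{\sum_{j\ne i}|L_{ij}|,\sum_{j\ne i}|L_{ji}|\Bigr\}\le L_{ii}\le\bar L,\\
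        \|\nabla_xG_i\|\le a,\qquad|\partial\theta^\nu/\partial y_i|\le\beta.
    \end{gather*}
    Then $\Delta(b)\le a\beta\bar L/\mu^2$.
\end{proposition}
\begin{proof}
    Two adjacent admissible patterns have sets of free followers $P$ and $P'=P\cup\{i\}$.
    On the first piece, $\partial y_P/\partial x=-L_{PP}^{-1}\partial G_P/\partial x$ and the other derivatives vanish; the second piece is analogous.
    Padding $L_{PP}^{-1}$ with zeros, we have
    $$
        L_{P'P'}^{-1}-L_{PP}^{-1}=pq^\top,\qquad p:=L_{P'P'}^{-1}e_i,\quad q^\top:=(-L_{iP}L_{PP}^{-1},\,1).
    $$
    By diagonal dominance, the inverse of every principal submatrix of $L$ has absolute row and column sums at most $1/\mu$ \cite{Varah1975}.
    Thus $\|p\|_1\le1/\mu$ and $\|q\|_1\le1+(\bar L-\mu)/\mu=\bar L/\mu$.
    The $\nu$th block of the jump is $-\langle\nabla_{y_{P'}}\theta^\nu,p\rangle\sum_jq_j\nabla_{x^\nu}G_j$.
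    The whole jump therefore has norm at most $\beta\|p\|_1\cdot a\|q\|_1$.
\end{proof}

If the leaders care about averages over the $M$ followers, so that $\beta=O(1/M)$, and the other constants are fixed, the error in Theorem~\ref{thm:main} is $O(M^{-1}\log^{3/2}n)$.

Next we give a lower bound and compare with the smoothing method.
Take $n=N=M+1\ge2$ scalar leaders, with $X^\omega=[-2,2]$ for $\omega\le M$ and $X^N=[-1,1]$.
Follower $\omega$ solves
\begin{align}\label{ex:follower}
    \min_{y^\omega}\ \tfrac12(y^\omega-x^\omega+x^N)^2\qquad\text{s.t. }-y^\omega\le b_1^\omega,\quad y^\omega-4\le b_2^\omega,
\end{align}
and the leaders' costs are
\begin{align}\label{ex:leader}
    \theta^\omega=2y^\omega-x^\omega+x^N\quad(\omega\le M),\qquad\theta^N=-\sum_{\omega\le M}\theta^\omega.
\end{align}
Assumption~\ref{asmp:LF} holds.
The method of \cite{Hori2023} replaces \eqref{eq:KKT2} by $\lambda_iz_i=\varepsilon^2$ and $\lambda,z>0$, and computes stationary Nash equilibria of the resulting smooth games as $\varepsilon\to0$.

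\begin{proposition}\label{prop:lower}
    For every $b$ with $\|b\|_\infty<1$, the game \eqref{ex:follower}--\eqref{ex:leader} has $\Delta(b)=\sqrt8$, and the following statements hold:
    \begin{itemize}
        \item[(a)] there is no $\rho$-B-stationary Nash equilibrium with $\rho<1$;
        \item[(b)] no accumulation point of the smoothing method is $\rho$-B-stationary with $\rho<n-1$.
    \end{itemize}
\end{proposition}
\begin{proof}
    Put $t_\omega:=x^\omega-x^N+b^\omega_1$.
    The upper bounds are never active, and $y^\omega=(t_\omega)_+-b_1^\omega$.
    Up to constants, $\Theta^\omega=|t_\omega|$ and $\Theta^N=-\sum_\omega|t_\omega|$.
    Switching one constraint changes two marginal costs by $2$ each, so $\Delta(b)=\sqrt8$.

    If $t_\omega\ne0$, leader $\omega$ can move toward $x^N-b^\omega_1\in(-2,2)$, with slope $-1$.
    If all $t_\omega$ vanish, leader $N$ has a feasible direction with slope $-M$.
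    This proves (a).
    For (b), it suffices to show that all $t_\omega$ vanish at an accumulation point.

    Let $z$ and $z'$ be the two slacks of follower $\omega$ in the smoothed game.
    Then $z+z'=4+b_1^\omega+b_2^\omega$, and
    $$
        t_\omega=z-\frac{\varepsilon^2}z+\frac{\varepsilon^2}{z'},\qquad
        \frac{\partial y^\omega}{\partial x^\omega}=\Bigl(1+\frac{\varepsilon^2}{z^2}+\frac{\varepsilon^2}{z'^2}\Bigr)^{-1}.
    $$
    Since $t_\omega\le3+b_1^\omega<z+z'$, the slack $z'$ stays away from zero as $\varepsilon\to0$.
    If $t_\omega$ has a positive limit, then $z$ stays away from zero and the derivative tends to $1$.
    If the limit is negative, then $\varepsilon^2/z$ stays away from zero and the derivative tends to $0$.
    In both cases, the marginal cost of leader $\omega$ tends to the sign of $t_\omega$.
    Moving toward $x^N-b_1^\omega$ is then a descent direction for small $\varepsilon$, contrary to stationarity.
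\end{proof}

\begin{remark}
    The exceptional set in Theorem~\ref{thm:main} cannot be omitted.
    Take the above game with two leaders.
    Replace its follower by $m$ identical copies, and replace $y^1$ in \eqref{ex:leader} by their average.
    At $b=0$ the reduced costs are unchanged, so no point is $\rho$-B-stationary with $\rho<1$.
    However, $\Delta(0)=\sqrt8/m$ is arbitrarily small.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{asmp:LF} and for almost all small right-hand sides, we have shown that an MLMFG is B-stationary at some point up to $O(\log^{3/2}n)$ times the effect of one constraint.
The same point is a local LF Nash equilibrium under adjustment costs of that size.
The limits of the smoothing method can instead have an error that grows linearly in $n$.

Three questions remain.
First, our lower bound for the factor is the constant $1/\sqrt8$, and we do not know whether the logarithms are necessary.
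Second, the proof uses matrices of exponential order and gives no efficient algorithm.
Third, the equilibria are local, and we have no lower bound on the radius within which the leaders' strategies are optimal.

\end{document}
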